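# Complete Abstractions of Smooth, Strongly Coupled Monotone Control Systems: From the State Dimension to the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete abstraction pairs of monotone control systems are built on grids, so a conservativeness gap $\varepsilon$ costs about $\varepsilon^{-n}$ states and samples in dimension $n$. In this paper, we replace the exponent $n$ by a spectral quantity, without assuming incremental stability. We consider systems with finitely many initial states and $M$ extremal input–disturbance pairs. The dynamics map a compact interval into its interior and are continuously differentiable, with Jacobians bounded below by a primitive matrix. For such systems, a grid-free algorithm builds a complete pair with gap $\varepsilon$, valid for all lower-closed specifications, with at most
$$\varepsilon^{-1-\log M/\log(1/\kappa)-o(1)}$$
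states and adaptively chosen exact samples. Here $\kappa<1$ is the worst-case asymptotic ratio, per step, of the second to the first singular value of the linearized dynamics. For interval-valued inputs and disturbances, the bound is $\varepsilon^{-1-o(1)}$. For every $M\ge2$ and $\kappa\in(0,1)$, no smaller exponent holds over this class. We also give systems in the class with exponent below $1.64$ for which abstractions based on output closeness need exponent at least $n/2$.

## I. Introduction

Symbolic control replaces a dynamical system by a finite one, solves a game on the finite system, and refines the solution into a controller [2]. An abstraction should be complete, so that a failure of synthesis carries information about the original system. It should also be small enough to compute.

Saoud, Makdesi, Maghenem, Girard and Arcak [1] addressed the first requirement for monotone systems. They introduced the approximate strong upper alternating simulation (ASUAS), which compares outputs by order, and enclosed the system between an upper and a lower abstraction. Both can be built from data, and their gap is bounded by a perturbation of size $\varepsilon$ of the dynamics. However, the construction uses a grid with mesh proportional to $\varepsilon$. On a bounded region of $\mathbb R^n$ it has about $\varepsilon^{-n}$ cells, as does an abstraction that ignores monotonicity.

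This raises the question of whether order can also make complete abstractions smaller. We show that it can, for smooth, strongly coupled systems on an invariant interval, with finitely many initial states and $M$ extremal input–disturbance pairs (Assumptions 1 and 2). The exponent of $1/\varepsilon$ is then at most
$$1+\frac{\log M}{\log(1/\kappa)},$$
where $\kappa$ measures the spectral gap of the linearized dynamics. Neither the dimension nor the number of unstable directions appears in this expression. For $M\ge2$, it is the best possible bound in terms of $M$ and $\kappa$. The multiplicative constant may grow exponentially with $n$, but we identify where this dependence enters and give a family for which it is absent.

The idea is to use as abstract states boxes that lie *between* a nominal trajectory and a perturbed one. Where the dynamics expand, the boxes widen and less precision is needed. In a strongly coupled monotone system, positive vectors grow at the largest rate, so the boxes widen as fast as nearby trajectories separate. Relative to the box width, the linearized dynamics are therefore neutral in one direction and contracting in all others.

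**Related work:** The closest work is [1], from which we take the ASUAS relation and the notion of a complete pair. Sparse abstractions of monotone systems go back to [3], and completeness up to a perturbation was developed in [4]. Lazy synthesis [5] and the recent threshold iteration [6] store only the boundary of a lower-closed set, which takes order $N^{n-1}$ entries on a grid with $N$ points per axis. These methods compute a whole winning region, whereas our bounds concern prescribed initial states. Safety certificates built from trajectories are studied in [7]–[9].

Abstractions whose states are input sequences avoid grids and have dimension-free exponents, but they require incremental stability [10], [11]. Information-theoretic limits on the size of general abstractions are given in [12]. To our knowledge, no dimension-free exponent was known for complete abstractions of unstable monotone systems with incomparable inputs or disturbances.

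Our proof uses the Birkhoff–Hopf contraction theorem [13] and adapts the covering method of Douady and Oesterlé [14]. The principle that strongly monotone systems look one-dimensional is classical; see [15] and the account in [16]. Ending a forward exploration by an inclusion test is a standard device in verification [17].

Sections II and III give the preliminaries and the behavioral relations. Section IV constructs the abstractions and bounds their size. Section V treats data requirements and lower bounds, and Section VI gives examples. Auxiliary lemmas are in the Appendix.

**Notation.** Inequalities between vectors or matrices are entrywise. We write $[x,y]$ for an order interval, and $\uparrow\! Z$ and $\downarrow\! Z$ for the upper and lower closures of a set $Z$. The symbol $\|\cdot\|$ denotes the infinity norm and its induced matrix norm, and $B$ is its closed unit ball. The vector of ones is $\mathbf 1$, the $e_i$ are the standard basis vectors, and $\min h$ is the smallest entry of $h$. The singular values of a matrix are $\alpha_1\ge\dots\ge\alpha_n$. A nonnegative matrix is primitive if one of its powers has only positive entries.

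## II. Preliminaries

### A. Transition systems and lower-closed specifications

A transition system $S=(X,X^o,U,\Delta,H)$ has states $X$, initial states $X^o$, inputs $U$, successor sets $\Delta(x,u)\subseteq X$, and an output map $H:X\to\mathbb R^n$. An input $u$ is enabled at $x$ if $\Delta(x,u)\ne\emptyset$.

A specification $\phi$ is a set of infinite sequences in $\mathbb R^n$. It is lower closed if it contains every sequence that lies termwise below one of its elements. A controller maps finite state histories to enabled inputs. We say that $S$ *can enforce $\phi$ from $x$* if, under some controller, every output sequence starting at $x$ belongs to $\phi$.

### B. Monotone control systems

Consider the system
$$\Sigma:\quad x(k+1)=f(x(k),u(k),d(k)),$$
with inputs $u\in U$ and disturbances $d\in D$ in Euclidean spaces. The state set $X\subseteq\mathbb R^n$ is a compact interval, with $n\ge2$. Throughout, $\Sigma$ is monotone, that is, $f$ is nondecreasing in $(x,u,d)$.

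**Assumption 1.**

1. The set $X^o\subseteq X$ of initial states is finite.
2. There are finite sets $U_0\subseteq U$ and $D_0\subseteq D$ with $U\subseteq\,\uparrow\! U_0$ and $D\subseteq\,\downarrow\! D_0$.
3. There is $\varepsilon_0\in(0,1]$ with $f(x,u,d)+\varepsilon_0B\subseteq X$ for all $x,u,d$.

We call $a=(u,d)\in U_0\times D_0$ a *mode*, write $f_a=f(\cdot,u,d)$, and let $M$ be the number of modes. For a word $w=a_1\cdots a_p$ of length $|w|=p$, let $F_w=f_{a_p}\circ\dots\circ f_{a_1}$.

If $U$ and $D$ are intervals, as in the data-driven part of [1], one can take $M=1$. Further inputs can be added to $U_0$ to obtain more permissive controllers, at the price of a larger $M$.

For $|\vartheta|\le\varepsilon_0$, let $\Sigma^\vartheta$ be the system with dynamics $f+\vartheta\mathbf 1$. Thus $\Sigma^\varepsilon$ is the worst case of the perturbed dynamics $f+\varepsilon B$ used in [1]. The transition system $S_{\Sigma^\vartheta}$ has successor sets $f(x,u,D)+\vartheta\mathbf 1$ and the identity as output map.

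The next assumption is used only to bound the size of the abstractions.

**Assumption 2.** Each $f_a$ is continuously differentiable on $X$, and there is a primitive matrix $\underline A\ge0$ with $Df_a(x)\ge\underline A$ for all $a$ and $x$.

**Remark 1.** The matrix $\underline A$ may be sparse: a strongly connected interaction graph with one self-loop suffices. Assumption 2 also holds for the time-$T$ maps of $C^1$ differential equations that leave $X$ invariant and whose Jacobians dominate a fixed irreducible Metzler matrix $N$. In that case one can take $\underline A=e^{TN}$.

## III. Behavioral Relationships

### A. The ASUAS relation and complete abstractions

**Definition 1** ([1]). Let $S_i=(X_i,X_i^o,U_i,\Delta_i,H_i)$, $i=1,2$, and let $\varepsilon\ge0$. A relation $\mathcal R\subseteq X_1\times X_2$ is an $\varepsilon$-ASUAS from $S_2$ to $S_1$ if:

- (i) every $x_2\in X_2^o$ is related to some $x_1\in X_1^o$;
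- (ii) related states satisfy $H_1(x_1)\le H_2(x_2)+\varepsilon\mathbf 1$;
- (iii) $U_2\subseteq\,\uparrow\! U_1$, and if $(x_1,x_2)\in\mathcal R$ and $u_2$ is enabled at $x_2$, then every $u_1\in U_1$ with $u_1\le u_2$ is enabled at $x_1$;
- (iv) for all such $x_1,x_2,u_1,u_2$, every $x_1'\in\Delta_1(x_1,u_1)$ is related to some $x_2'\in\Delta_2(x_2,u_2)$.

We then write $S_2\preccurlyeq^\varepsilon_u S_1$.

**Definition 2.** A finite transition system $S$ with input set $U_0$ is an *$\varepsilon$-complete abstraction* of $\Sigma$ if
$$S_{\Sigma^\varepsilon}\preccurlyeq_u^\varepsilon S\preccurlyeq_u^\varepsilon S_\Sigma .$$

This is the type of guarantee given by [1, Corollary 1]. Our construction achieves it with output tolerance $0$, while our lower bounds allow tolerance $\varepsilon$.

### B. Controller refinement

We use the following form of the refinement principle of [1].

**Proposition 1.** *Suppose all inputs of $S_1$ and $S_2$ are enabled everywhere. Let $\mathcal R$ be a $0$-ASUAS from $S_2$ to $S_1$, and let $(x_1,x_2)\in\mathcal R$. If $S_2$ can enforce a lower-closed $\phi$ from $x_2$, then $S_1$ can enforce $\phi$ from $x_1$.*

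*Proof.* The controller of $S_1$ maintains a history of $S_2$ that is termwise related to the observed history. When the controller of $S_2$ prescribes $u_2$, it applies some $u_1\le u_2$, which exists by (iii). It then extends the history of $S_2$ using (iv). By (ii), the output sequence of $S_1$ lies below an element of $\phi$. ∎

## IV. Complete Abstractions Without a Grid

### A. Box abstractions for ASUAS

Fix $\varepsilon\in(0,\varepsilon_0]$ and $\lambda\in[1/2,1)$. Let $(\varepsilon_-,\varepsilon_+)=(0,\varepsilon)$ for the upper abstraction and $(\varepsilon_-,\varepsilon_+)=(-\varepsilon,0)$ for the lower one.

A *box* is an interval $Q=[Q^-,Q^+]\subseteq X$. We identify it with the pair $(c,h)$ of its center and half-width, so that $Q^\pm=c\pm h$. Such pairs carry the norm $\max\{\|c\|,\|h\|\}$. For a mode $a$, define the box
$$I_a(Q)=[\,f_a(Q^-)+\varepsilon_-\mathbf 1,\ f_a(Q^+)+\varepsilon_+\mathbf 1\,].$$
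Let $G_a(Q)$ be $I_a(Q)$ shrunk about its center by the factor $\lambda$:
$$G_a(Q)=\Big(\frac{f_a(Q^+)+f_a(Q^-)+(\varepsilon_++\varepsilon_-)\mathbf 1}{2},\ \lambda\,\frac{f_a(Q^+)-f_a(Q^-)+\varepsilon\mathbf 1}{2}\Big).\tag{1}$$
We define $G_w$ by composition, as for $F_w$.

**Algorithm 1.** Store the box $(x,0)$ for each $x\in X^o$. While some pair $(Q,a)$ of a stored box and a mode is untreated, do the following.

1. Sample $f_a(Q^-)$ and $f_a(Q^+)$.
2. If some stored box is contained in $I_a(Q)$, let $\operatorname{succ}(Q,a)$ be such a box.
3. Otherwise, store $G_a(Q)$ and let $\operatorname{succ}(Q,a)=G_a(Q)$.

The resulting transition system has the stored boxes as states, the boxes $(x,0)$ with $x\in X^o$ as initial states, and input set $U_0$. Its outputs and transitions are
$$H(Q)=Q^-,\qquad \Delta(Q,u)=\{\operatorname{succ}(Q,(u,d)):d\in D_0\}.$$
We denote it by $\mathcal U_\varepsilon$ in the upper case and by $\mathcal L_\varepsilon$ in the lower case.

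**Theorem 1.** *Under Assumption 1, Algorithm 1 terminates, and*
$$S_{\Sigma^\varepsilon}\preccurlyeq^0_u\mathcal U_\varepsilon\preccurlyeq^0_u S_\Sigma\preccurlyeq^0_u\mathcal L_\varepsilon\preccurlyeq^0_u S_{\Sigma^{-\varepsilon}}.\tag{2}$$
*Each of the four relations pairs every $x\in X^o$ with $(x,0)$.*

*Proof.* **Termination.** Suppose $Q'=(c',h')$ is stored in step 3, and $Q=(c,h)$ was stored earlier. Then
$$\|Q-Q'\|>\tfrac12(1-\lambda)\min h'.\tag{3}$$
Indeed, otherwise $|c_i-c_i'|+h_i\le(2-\lambda)h_i'\le h_i'/\lambda$ for all $i$. The box $Q$ would then lie in the unshrunk box $(c',h'/\lambda)$, and step 2 would have applied. By (1), $\min h'\ge\varepsilon/4$. The boxes stored in step 3 thus form a uniformly separated subset of a bounded set, so there are finitely many.

Let $S$ be the resulting system. All inputs are enabled in all systems considered, and $U_0\subseteq U\subseteq\,\uparrow\! U_0$. Hence condition (iii) holds for both relations below. Conditions (i) and (ii) are immediate, so we check (iv).

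**$S\preccurlyeq_u^0S_{\Sigma^{\varepsilon_-}}$.** Relate $x$ to $Q$ when $x\le Q^-$. Let $u\le u_0\in U_0$ and $d\in D$. Choose $d_0\in D_0$ with $d\le d_0$, and put $a=(u_0,d_0)$. Since $\operatorname{succ}(Q,a)\subseteq I_a(Q)$,
$$f(x,u,d)+\varepsilon_-\mathbf 1\le f_a(Q^-)+\varepsilon_-\mathbf 1\le\operatorname{succ}(Q,a)^-.$$

**$S_{\Sigma^{\varepsilon_+}}\preccurlyeq_u^0S$.** Relate $Q$ to $x$ when $Q^+\le x$. For a mode $a=(u_0,d_0)$ and an input $u\ge u_0$,
$$\operatorname{succ}(Q,a)^+\le f_a(Q^+)+\varepsilon_+\mathbf 1\le f(x,u,d_0)+\varepsilon_+\mathbf 1 .$$
The two choices of $(\varepsilon_-,\varepsilon_+)$ give (2). ∎

By Proposition 1, $(\mathcal U_\varepsilon,\mathcal L_\varepsilon)$ is a complete pair with gap $\varepsilon$. To spell this out, fix a lower-closed $\phi$ and an initial state. If $\Sigma^\varepsilon$ can enforce $\phi$, then so can $\mathcal U_\varepsilon$, which yields a controller for $\Sigma$. If $\Sigma^{-\varepsilon}$ cannot enforce $\phi$, then neither can $\mathcal L_\varepsilon$, which certifies that $\Sigma$ has no controller.

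### B. Controlling the size of the box abstractions

In the rest of this section, Assumptions 1 and 2 hold. For $1\le m\le n$, define
$$\omega_m=\limsup_{p\to\infty}\ \sup_{x\in X,\ |w|=p}\Big(\frac{\alpha_1\cdots\alpha_m}{\alpha_1^m}\big(DF_w(x)\big)\Big)^{1/p}.$$
We call $\kappa=\omega_2$ the *gap ratio*. With the convention $\log0=-\infty$, set
$$s_\Sigma=\inf_{0<\rho<1}\ \max_{1\le m\le n}\Big(m+\frac{\log(M\omega_m)}{\log(1/\rho)}\Big).\tag{4}$$
This is a Lyapunov-type dimension in which every singular value is divided by the largest one.

We fix the following constants.

- $q\ge1$ is an integer such that $\underline A^q$ is positive, and $\overline A$ is an entrywise upper bound for all $Df_a(x)$.
- $L=\max\{1,\|\overline A\|\}$, $\ell=\min\{1,\min(\underline A\mathbf 1)\}$, and $R=\operatorname{diam}X$.
- $\varpi$ is a common modulus of continuity of the maps $Df_a$.
- $\chi=\max\{qL^q,\ \max_{i,i',j}(\overline A^q)_{ij}/(\underline A^q)_{i'j}\}$.
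- $\tau=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, where $\Gamma\in(1,\infty)$ bounds the ratios $P_{ik}P_{jl}/(P_{il}P_{jk})$ for all matrices $P=DF_w(x)$ with $|w|=q$.

Finally, $\nu(r)$ is the least number of sets of diameter at most $r$ that cover $\bigcup_af_a(X)$.

**Proposition 2.** *We have $\kappa\le\tau^{1/q}<1$ and*
$$1\le s_\Sigma\le\min\Big\{n,\ 1+\frac{\log M}{\log(1/\kappa)}\Big\}.$$

*Proof.* The bound on $\kappa$ is in Lemma 3(b). The term $m=1$ in (4) gives $s_\Sigma\ge1$. Since $\omega_m\le1$, letting $\rho\to0$ gives $s_\Sigma\le n$. For $\rho\in(\kappa,1)$ we have $\omega_m\le\kappa^{m-1}\le\rho^{m-1}$, so every term in (4) is at most $1+\log M/\log(1/\rho)$. Let $\rho\to\kappa$. ∎

Every stored box has the form $G_w(x,0)$, because step 2 creates no boxes. We therefore study the sets
$$\mathcal O_k=\{G_w(x,0):x\in X,\ |w|\ge k\},\qquad k\ge1 .$$
The *level* of $(c,h)\in\mathcal O_1$ is the integer power of two $\sigma$ with $\sigma/2<\|h\|\le\sigma$. Levels lie in $[\varepsilon/4,R]$, so there are at most $n_\varepsilon=1+\log_2(4R/\varepsilon)$ of them.

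For each level $\sigma$, take the least number of sets of diameter at most $r\sigma$ that cover the boxes of that level in $\mathcal O_k$. Let $N_k(r)$ be the sum of these numbers over $\sigma$. Thus $r$ is a precision *relative to the width*. The key estimate shows that $p$ steps of the dynamics improve this relative precision, however strongly they expand.

**Proposition 3.** *Fix $p\ge1$ with $\lambda^p\ge1/2$. Suppose that, for every $A=DF_w(x)$ with $|w|=p$, the set $AB/\|A\|$ is covered by $K$ balls of radius $\beta>0$. Suppose also that $\theta:=32\chi\beta\le1/2$, and put $J=3+\log_2\big(\chi(6L/\ell)^p\big)$.*

*Then there is $\delta_1>0$, depending only on $p,\beta,\chi,L,\ell,\varpi$, such that for all $k\ge1$ and $r>0$,*
$$N_{k+p}(\theta r)\le M^pJK_r\,N_k(r)+n_\varepsilon\,\nu\big(\delta_1\min\{r,1\}\big)^2,\tag{5}$$
*where $K_r=K$ if $r\ge1/\beta$, and $K_r=K^2$ otherwise.*

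*Proof.* Every box in $\mathcal O_{k+p}$ equals $G_w(Q)$ for some $Q\in\mathcal O_k$ and $|w|=p$. By Lemma 1, the level $\sigma$ of $Q$ and the level $\sigma'$ of $G_w(Q)$ satisfy
$$\frac{(\ell/2)^p}{2\chi}\,\sigma\le\sigma'\le2(3L)^p\sigma .\tag{6}$$
Each $\sigma$ therefore leads to at most $J$ values of $\sigma'$. Let $\delta_0$ be given by Lemma 2 for $\xi=\beta\ell^p$. Since $A\mathbf 1\ge\ell^p\mathbf 1$, we have $\xi\le\beta\|A\|$ for every $A$ in the statement. We distinguish two kinds of levels.

**Levels with $(r+4)\sigma>\delta_0$.** Put $\delta_1=\theta(\ell/2)^p\delta_0/(10\chi)$. By (6) and the inequality $r/(r+4)\ge\min\{r,1\}/5$,
$$\theta r\sigma'\ge\delta_1\min\{r,1\}.$$
By (1), each box in $\mathcal O_1$ is a $1$-Lipschitz function of a pair of points of $\bigcup_af_a(X)$. Hence all boxes of level $\sigma'$ can be covered by $\nu(\delta_1\min\{r,1\})^2$ sets of diameter at most $\theta r\sigma'$. Summing over $\sigma'$ gives the second term of (5).

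**Levels with $(r+4)\sigma\le\delta_0$.** Let $\mathcal C\subseteq\mathcal O_k$ be a nonempty set of boxes of level $\sigma$, with diameter at most $r\sigma$. Fix $Q_0=(c_0,h_0)\in\mathcal C$ and a word $w$ of length $p$, and put $A=DF_w(c_0)$. All boxes of $\mathcal C$ lie in $c_0+\delta_0B$, and $\varepsilon\le4\sigma\le\delta_0$. So Lemma 2 applies.

We first bound the new width from below. Let $Q=(c,h)\in\mathcal C$ and $G_w(Q)=(c',h')$. Apply Lemma 2 to $Q$ and $(c,0)$. The half-width of $G_w(c,0)$ is nonnegative, so
$$h'\ge\lambda^pAh-\beta\|A\|\|h\|\mathbf 1 .$$
Lemma 1 gives $h\ge\|h\|\mathbf 1/\chi$. Since $A\ge0$, it follows that $\|Ah\|\ge\|A\|\|h\|/\chi$. Therefore
$$\sigma'\ge\|h'\|\ge\Big(\frac1{2\chi}-\beta\Big)\|A\|\|h\|\ge\frac{\|A\|\sigma}{8\chi}.\tag{7}$$

Next we cover $G_w(\mathcal C)$. By Lemma 2, $G_w(Q)-G_w(Q_0)$ is within $\beta\|A\|r\sigma$ of
$$\big(A(c-c_0),\ \lambda^pA(h-h_0)\big).$$
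Both components lie in $r\sigma AB$, which is covered by $K$ balls of radius $\beta\|A\|r\sigma$. If $r\ge1/\beta$, one such ball suffices for the second component, because $\|h-h_0\|\le\sigma\le\beta r\sigma$. Thus $G_w(\mathcal C)$ is covered by $K_r$ sets of diameter at most $4\beta\|A\|r\sigma$.

Split the boxes of $G_w(\mathcal C)$ in each of these sets according to their level $\sigma'$. By (7), each part has diameter at most $32\chi\beta r\sigma'=\theta r\sigma'$. Summing over the $M^p$ words and over the sets $\mathcal C$ of optimal covers gives the first term of (5). ∎

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $s>s_\Sigma$. There are $\lambda_0\in[1/2,1)$ and $C,\delta>0$ such that, for all $\lambda\in[\lambda_0,1)$ and $\varepsilon\in(0,\varepsilon_0]$, each of $\mathcal U_\varepsilon$ and $\mathcal L_\varepsilon$ has at most*
$$C\,\Big(|X^o|+\nu\big((1-\lambda)\delta\big)^2\Big)\,\big((1-\lambda)^2\varepsilon\big)^{-s}\tag{8}$$
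*states. If $s>1+q\log M/\log(1/\tau)$, then $\lambda_0$, $C$ and $\delta$ can be chosen to depend only on $s,M,q,\tau,\chi,L,\ell,R,\varpi$.*

*Proof.* **Choice of constants.** Use Lemma 3(a) to choose $t<s$, $\rho$ and $C_0$ with property (P). For the last assertion of the theorem, use Lemma 3(b) instead. Fix $s'\in(t,s)$.

For each $p$, the covering hypothesis of Proposition 3 holds with $\beta=C_0\rho^p$ and an integer $K\ge1$ satisfying $M^pK\le C_0\rho^{-tp}$. Since $J$ grows linearly in $p$, we can fix $p$ so large that
$$\theta=32\chi C_0\rho^p\le\tfrac12,\qquad M^pJK\le\theta^{-s'} .$$
Put $\lambda_0=2^{-1/p}$, $\delta=\delta_1/(4\chi)$ and $r_0=(1-\lambda)/(4\chi)$.

**Iteration.** Let $k$ be the least integer with $r_0\theta^{-k}\ge4R/\varepsilon$. Then $k\ge1$, because $R\ge2\varepsilon$ and $r_0<1$. The set of all boxes has diameter at most $R$, and all levels are at least $\varepsilon/4$. Hence $N_1(r_0\theta^{-k})\le n_\varepsilon$.

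Apply (5) with $r=r_0\theta^{-j}$ for $j=k,\dots,1$. Let $k_0$ be the number of these steps with $r<1/\beta$, so that $\theta^{-k_0}\le1/(\beta r_0)$. The multiplier in (5) is at most $\theta^{-2s'}$ in those steps and at most $\theta^{-s'}$ in the others. Consequently,
$$N_{1+kp}(r_0)\le(k+1)\,n_\varepsilon\,\nu\big((1-\lambda)\delta\big)^2\,\theta^{-s'(k+k_0)}.\tag{9}$$

**Counting the stored boxes.** By (3) and Lemma 1, two distinct stored boxes of the same level $\sigma$ are more than $r_0\sigma$ apart. So (9) bounds the number of stored boxes in $\mathcal O_{1+kp}$.

Every other stored box is $G_w(x,0)$ with $x\in X^o$ and $|w|\le kp$. The number of these is at most
$$|X^o|(kp+1)M^{kp}\le|X^o|(kp+1)\theta^{-s'k}.$$

Finally, put $Z=1/((1-\lambda)^2\varepsilon)\ge4$. By the minimality of $k$,
$$\theta^{-(k+k_0)}\le\frac{4R}{\theta\beta r_0^2\varepsilon}=\frac{64R\chi^2}{\theta\beta}\,Z .$$
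Both $k$ and $n_\varepsilon$ are thus $O(\log Z)$, and these factors are absorbed by $Z^{s-s'}$. This proves (8). When Lemma 3(b) is used, every constant above depends only on the quantities listed in the theorem. ∎

For fixed $\lambda$, the factor $\nu$ in (8) is a covering number at a scale that does not depend on $\varepsilon$. A grid pays the corresponding covering number at scale $\varepsilon$.

## V. Data Requirements and Optimality

### A. Construction from data

Algorithm 1 accesses $f$ only through samples $(x,a,f_a(x))$. We say that a finite data set *certifies* an $\varepsilon$-complete abstraction $S$ of $\Sigma$ if $S\preccurlyeq_u^\varepsilon S_{\Sigma'}$ for every monotone system $\Sigma'$ that agrees with the data and satisfies Assumption 1 with the same sets and the same $\varepsilon_0$. As in [1], soundness must then follow from the data and monotonicity, without smoothness information.

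**Corollary 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\lambda=1-1/(2+\log(1/\varepsilon))$. As $\varepsilon\to0$, it builds a pair satisfying (2) with at most*
$$\varepsilon^{-s_\Sigma-o(1)}\le\varepsilon^{-1-\log M/\log(1/\kappa)-o(1)}$$
*states and samples. The samples certify $\mathcal U_\varepsilon$. For $M=1$, the bound is $\varepsilon^{-1-o(1)}$.*

*Proof.* Fix $s>s_\Sigma$. For small $\varepsilon$ we have $\lambda\ge\lambda_0$. Since $\nu(r)\le(1+R/r)^n$, the bound (8) is $\varepsilon^{-s}$ times a factor polynomial in $\log(1/\varepsilon)$. Each state uses $2M$ samples. As $s>s_\Sigma$ is arbitrary, Proposition 2 gives the stated bounds.

The same run of the algorithm is a valid run for every $\Sigma'$ that agrees with the samples. Theorem 1 therefore applies to $\Sigma'$ as well. ∎

This choice of $\lambda$ requires no knowledge of $\kappa$, $\underline A$ or any derivative bound. If Assumption 2 fails, the pair still satisfies (2), and only the size bound is lost.

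### B. Lower bounds

Consider a system with no disturbance, $U=U_0$ and $X^o=\{0\}$. Let $x(w)$ and $x^\varepsilon(w)$ be the states of $\Sigma$ and $\Sigma^\varepsilon$ after the input word $w$. Let $\Sigma'$ be another such system on the same sets, with states $x'(w)$.

**Proposition 4.** *If $S$ has input set $U_0$ and $S_{\Sigma^\varepsilon}\preccurlyeq_u^\varepsilon S\preccurlyeq_u^\varepsilon S_{\Sigma'}$, then for every word $w$ some state $z$ of $S$ satisfies*
$$x'(w)-\varepsilon\mathbf 1\le H(z)\le x^\varepsilon(w)+\varepsilon\mathbf 1 .$$

*Proof.* By condition (ii), it suffices to find a state $z$ related both to $x^\varepsilon(w)$ and to $x'(w)$. For the empty word, apply (i) to the first relation and then to the second.

Given such a $z$ and an input $a$, condition (iii) of the first relation shows that $a$ is enabled at $z$. Condition (iv) of the second gives an $a$-successor of $z$ related to $x'(wa)$. Condition (iv) of the first relates this successor to $x^\varepsilon(wa)$. ∎

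**Theorem 3.** *Let $M\ge2$, $\kappa\in(0,1)$ and $s<1+\log M/\log(1/\kappa)$. There is an affine system satisfying Assumptions 1 and 2, with $M$ pairwise incomparable inputs, no disturbance, one initial state and gap ratio $\kappa$, such that for all small $\varepsilon$:*

- *(a) every $\varepsilon$-complete abstraction has at least $\varepsilon^{-s}$ states;*
- *(b) every data set that certifies an $\varepsilon$-complete abstraction has at least $\varepsilon^{-s}$ samples.*

*Proof.* **The system.** Choose an integer $m$ with $\kappa^m\le1/4$. Choose $\mu\in(1/2,1)$ so close to $1$ that
$$s_\mu:=1+\frac{\log(M\mu)}{\log(1/(\mu\kappa))}>s .$$
Let $n=mM$, and index the coordinates by $(j,a)\in\mathbb Z_m\times\{1,\dots,M\}$. Define $\Pi e_{(j,a)}=e_{(j+1,a)}$ and $E=\mathbf 1\mathbf 1^\top/n$. Identify the input $a$ with the $a$-th basis vector of $\mathbb R^M$, and set
$$f_a(x)=Ax+e_{(0,a)}+\gamma_a\mathbf 1,\qquad A=\mu\big(\kappa\Pi+(1-\kappa)E\big),$$
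where $\gamma_1=1/2$ and $\gamma_a=0$ for $a>1$. Take $X=[-R_0,R_0]^n$ with $R_0=3/(1-\mu)$, $X^o=\{0\}$ and $\varepsilon_0=1/2$.

We have $\|f_a(x)\|\le R_0-3/2$ on $X$, and $A$ is positive. So both assumptions hold. Moreover,
$$A^j=\mu^j\big(\kappa^j\Pi^j+(1-\kappa^j)E\big).$$
Its singular values are $\mu^j$, once, and $(\mu\kappa)^j$, so the gap ratio is $\kappa$. Also $x^\varepsilon(w)\le x(w)+\varepsilon\mathbf 1/(1-\mu)$.

**Separated reachable states.** We claim that, for some $c_1>0$ and all small $\zeta$, there are at least $c_1\zeta^{-s_\mu}$ reachable states at mutual distance greater than $\zeta$.

Consider words of a common large length, and list their letters backward as $a_0,a_1,\dots$. Up to a multiple of $\mathbf 1$, the state $x(w)$ equals $\sum_j(\mu\kappa)^je_{(j\bmod m,\,a_j)}$. Suppose two words first differ at index $j$, and put $y=x(w)-x(w')$. Reading the first index modulo $m$,
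$$y_{(j,a_j)}-y_{(j,a'_j)}\ge2(\mu\kappa)^j\Big(1-\sum_{i\ge1}4^{-i}\Big)=\tfrac43(\mu\kappa)^j .$$
Hence $\|y\|\ge\frac23(\mu\kappa)^j$. Let $l$ be the least integer with $\frac23(\mu\kappa)^l\le\zeta$. Different choices of $a_0,\dots,a_{l-1}$ then give states more than $\zeta$ apart, whatever the other letters are.

Now fix these $l$ letters. The mean of the coordinates of $x(w)$ is $\sum_j\mu^j(1/n+\gamma_{a_j})$. Since $\mu>1/2$, greedy expansion shows that the infinite sums $\sum_{j\ge l}\mu^j\gamma_{a_j}$ take every value in $[0,\mu^l]$. With long enough words, we can approximate each multiple of $2\zeta$ in this interval to within $\zeta/4$. This gives at least $\mu^l/(2\zeta)$ states whose means differ by more than $\zeta$.

The total is at least $(M\mu)^l/(2\zeta)$. Since $M\mu>1$ and $(\mu\kappa)^l\le3\zeta/2$, the claim follows.

**Proof of (a).** Put $\zeta_\varepsilon=2\varepsilon+\varepsilon/(1-\mu)$. Apply Proposition 4 with $\Sigma'=\Sigma$. One abstract state can serve two words only if their states are within $\zeta_\varepsilon$ of each other. The claim and $s_\mu>s$ give (a).

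**Proof of (b).** Let $f'_a(x)$ be the entrywise minimum of $(R_0-\frac12)\mathbf 1$ and of all sampled values $f_a(\tilde x)$ with $\tilde x\ge x$. This defines a monotone system $\Sigma'$ that satisfies Assumption 1 and agrees with the data. Since $f'_a\ge f_a$, we have $x'(w)\ge x(w)$. Proposition 4 gives
$$f'_a(x(w))\le x'(wa)\le x^\varepsilon(wa)+2\varepsilon\mathbf 1\le f_a(x(w))+\zeta_\varepsilon\mathbf 1 .$$
When $\zeta_\varepsilon<1$, the minimum defining the first coordinate of $f_a'(x(w))$ must therefore be attained at a sample $\tilde x\ge x(w)$, and $(A(\tilde x-x(w)))_1\le\zeta_\varepsilon$. All entries of $A$ are at least $\mu(1-\kappa)/n$, so
$$\|\tilde x-x(w)\|\le\frac{n\,\zeta_\varepsilon}{\mu(1-\kappa)} .$$
Every reachable state thus has a sample within this distance. Applying the claim with $\zeta$ equal to twice this distance gives (b). ∎

## VI. Examples

### A. Order versus closeness

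Let $n=2m$ with $m\ge2$. Define $W\in\mathbb R^{m\times m}$ by $We_i=e_{i+1}$ for $i<m$ and $We_m=e_1/2$. Let $g:\mathbb R\to(-3,3)$ be a $C^1$ function with $0<g'\le1$ that equals the identity on $[-2,2]$. For $\gamma\in\{0,1\}$, consider
$$f(x,u)=g\Big(\big(\operatorname{diag}(W,W)+\gamma\mathbf 1\mathbf 1^\top\big)x+(2u_1-1)e_1+(2u_2-1)e_{m+1}\Big),$$
where $g$ acts entrywise. Take $U=\{(1,0),(0,1)\}$, $X=[-4,4]^n$, $X^o=\{0\}$ and $\varepsilon_0=1$.

**Proposition 5.**

- *(a) For $\gamma=1$, Assumptions 1 and 2 hold and $s_\Sigma\le1+\log2/\log3<1.64$.*
- *(b) For either $\gamma$ and $\varepsilon<1$, a transition system whose outputs come within $\varepsilon$ of every reachable state has at least $\varepsilon^{-n/2}$ states.*
- *(c) For $\gamma=0$ and small $\varepsilon$, every $\varepsilon$-complete abstraction has at least $c_n\varepsilon^{-n/2}$ states, for some $c_n>0$.*

*Proof.* For $\gamma=1$, each Jacobian is a positive diagonal matrix times a matrix with entries in $[1,2]$. By compactness, Assumption 2 holds. We can take $q=1$ and $\Gamma=4$, so $\tau=1/3$, and Proposition 2 gives (a).

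For either $\gamma$, the trajectories from $0$ have the form $(v,-v)$ with $v(k+1)=Wv(k)\pm e_1$, and they remain in $(-2,2)^n$. After $mk$ steps, each coordinate of $v$ equals $\sum_{j<k}\pm2^{-j}$, with all signs chosen independently. This gives $2^{mk}$ reachable states at mutual distance at least $4\cdot2^{-k}$. Taking $k=\lceil\log_2(1/\varepsilon)\rceil$ proves (b).

For $\gamma=0$, the bounds $g'\le1$ and $\sum_{j\ge0}\|W^j\|\le2m$ give $x^\varepsilon(w)\le x(w)+2m\varepsilon\mathbf 1$. By Proposition 4, the $2^{mk}$ states need distinct abstract states whenever $4\cdot2^{-k}>(2m+2)\varepsilon$. Taking the largest such $k$ proves (c). ∎

Part (b) applies to every system that $\varepsilon$-approximately simulates $S_\Sigma$ in the classical sense [2]. Parts (a) and (b) thus show that the order-based relation of [1] can lower the exponent from at least $n/2$ to a constant. Part (c) shows that the coupling condition in Assumption 2 cannot simply be dropped.

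Restricting a grid to its reachable cells does not give the same saving. On the grid with vertices in $2^{-k}\mathbb Z^n$ and cells closed at their upper ends, the upper-sparse abstraction of [1] follows the trajectories above exactly for $mk$ steps. It therefore has at least $2^{kn/2}$ reachable cells.

### B. Networks with a size bound independent of the dimension

Let $\Phi:[0,1]^2\to[1,2]$ and $b_1,\dots,b_M:[0,1]\to\mathbb R$ be Lipschitz. Let $g:\mathbb R\to[-1,1]$ be $C^1$ with $g'>0$, with no restriction on its steepness. On $X=[-2,2]^n$, with $M$ incomparable inputs and one initial state, consider
$$(f_a(x))_i=g\Big(\frac1n\sum_{j=1}^n\Phi\Big(\frac in,\frac jn\Big)x_j+b_a\Big(\frac in\Big)\Big).$$

The arguments of $g$ stay in a compact interval independent of $n$, on which $0<g_0\le g'\le g_1$. We can take
$$\underline A=\frac{g_0}{n}\mathbf 1\mathbf 1^\top,\qquad\overline A=\frac{2g_1}{n}\mathbf 1\mathbf 1^\top,\qquad q=1,\qquad\tau=\frac13 .$$
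Then $\chi,L,\ell,R$ and $\varpi$ can be chosen independently of $n$. The vectors $f_a(x)$ are restrictions of uniformly bounded, uniformly Lipschitz functions on $[0,1]$. By the Arzelà–Ascoli theorem, $\nu(r)$ is bounded independently of $n$ for each $r>0$.

Fix $s>1+\log M/\log3$ and take $\lambda=\lambda_0$. Theorem 2 gives complete pairs with at most $C\varepsilon^{-s}$ states and samples, with the same constant $C$ for every $n$ and every $\varepsilon\le1$.

## VII. Conclusion

Under Assumptions 1 and 2, complete abstraction pairs of monotone control systems can be built from samples with a size exponent bounded in terms of the number of modes and the gap ratio. For $M\ge2$ this bound is optimal over the class, both for states and for data that certify soundness through monotonicity.

The exponent $s_\Sigma$ never exceeds $n$, but the gain can disappear when $M$ is large or $\kappa$ is close to $1$, as with weak coupling or fast sampling. The analysis also assumes exact samples at chosen points. Extensions to noisy data, piecewise smooth dynamics and cascades of strongly coupled subsystems are left open.

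## Appendix

Assumptions 1 and 2 hold throughout.

**Lemma 1.** *Every $(c,h)\in\mathcal O_1$ satisfies $\min h\ge\varepsilon/4$ and $\|h\|\le\chi\min h$. If $(c',h')=G_w(c,h)$ with $|w|=p$, then*
$$(\ell/2)^p\,\|h\|/\chi\le\|h'\|\le(3L)^p\|h\| .$$

*Proof.* By (1), one step maps $h$ to $\lambda(Ph+\frac\varepsilon2\mathbf 1)$. Here $P$ is the average of $Df_a$ along the segment from $Q^-$ to $Q^+$, so $\underline A\le P\le\overline A$. This gives $\min h\ge\varepsilon/4$.

Unroll the last $q$ steps, or all steps if there are fewer. This gives $h=P'h^\circ+y$, where $h^\circ\ge0$ and
$$\lambda^q\underline A^q\le P'\le\lambda^q\overline A^q,\qquad\frac{\lambda\varepsilon}2\mathbf 1\le y\le qL^q\,\frac{\lambda\varepsilon}2\mathbf 1 .$$
If there are fewer than $q$ steps, the first term is absent, since the initial half-width is zero. In each term, every entry is at most $\chi$ times every other entry. The same then holds for $h$.

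Finally, each further step multiplies $\min h$ by at least $\ell/2$. It multiplies $\|h\|$ by at most $L+2\le3L$, because $\varepsilon/2\le2\|h\|$. ∎

**Lemma 2.** *For $p\ge1$ and $\xi>0$, there is $\delta_0>0$, depending only on $p,\xi,L,\varpi$, with the following property. Let $\varepsilon\le\delta_0$, $x\in X$, $|w|=p$ and $A=DF_w(x)$. Any two boxes $Q=(c,h)$ and $\tilde Q=(\tilde c,\tilde h)$ contained in $x+\delta_0B$ satisfy*
$$\big\|G_w(Q)-G_w(\tilde Q)-\big(A(c-\tilde c),\ \lambda^pA(h-\tilde h)\big)\big\|\le\xi\,\|Q-\tilde Q\| .$$

*Proof.* Let $x_0=x$, $x_j=f_{a_j}(x_{j-1})$ and $A_j=Df_{a_j}(x_{j-1})$. Each $f_a$ is $L$-Lipschitz and $|\varepsilon_\pm|\le\delta_0$. By induction, both boxes lie in $x_j+(2L)^j\delta_0B$ after $j$ steps. Put $\eta=\varpi((2L)^p\delta_0)$.

At step $j$, let $P^+$ be the average of $Df_{a_j}$ along the segment joining the two upper corners. Define $P^-$ in the same way for the lower corners. Then $\|P^\pm-A_j\|\le\eta$. By (1), the difference $(y,z)$ of the two boxes is mapped to
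$$T_j(y,z)=\tfrac12\Big(P^+(y+z)+P^-(y-z),\ \ \lambda\big[P^+(y+z)-P^-(y-z)\big]\Big).$$
This linear map satisfies $\|T_j\|\le2L$ and $\|T_j-\operatorname{diag}(A_j,\lambda A_j)\|\le2\eta$. Telescoping gives
$$\|T_p\cdots T_1-\operatorname{diag}(A,\lambda^pA)\|\le2p(2L)^{p-1}\eta ,$$
which is at most $\xi$ when $\delta_0$ is small enough. ∎

For $t\ge1$, $\rho\in(0,1)$ and $C_0>0$, consider the following property.

**(P)** For all $p\ge1$ and all $A=DF_w(x)$ with $|w|=p$, the set $AB/\|A\|$ is covered by at most $C_0M^{-p}\rho^{-tp}$ balls of radius $C_0\rho^p$.

**Lemma 3.**

- *(a) For every $t>s_\Sigma$, property (P) holds for some $\rho$ and $C_0$.*
- *(b) Property (P) holds with $t=1+q\log M/\log(1/\tau)$, $\rho=\tau^{1/q}$ and $C_0=1+1/\tau$. Moreover, $\kappa\le\tau^{1/q}$.*

*Proof.* (a) By (4), there is $\rho$ with $\omega_m\rho^{-m}<M^{-1}\rho^{-t}$ for all $m$. Since $\|A\|\ge\alpha_1/\sqrt n$, the set $AB/\|A\|$ lies in a rotated rectangular box with half-sides $n\alpha_i/\alpha_1$. Cut the $i$-th side into $\max\{1,\lceil\rho^{-p}\alpha_i/\alpha_1\rceil\}$ equal parts. Each resulting piece lies in a ball of radius $n^{3/2}\rho^p$. The number of pieces is at most
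$$2^n\prod_{i=1}^n\max\Big\{1,\frac{\alpha_i}{\alpha_1\rho^p}\Big\}=2^n\max_{1\le m\le n}\frac{\alpha_1\cdots\alpha_m}{\alpha_1^m}\,\rho^{-mp}.$$
By the definition of $\omega_m$, this is at most a constant times $M^{-p}\rho^{-tp}$, uniformly in $p$, $x$ and $w$.

(b) For $v\in\mathbb R^n$ and a positive vector $y$, let $\operatorname{osc}(v/y)=\max_iv_i/y_i-\min_iv_i/y_i$. The Birkhoff–Hopf theorem [13] states that a positive matrix $P$ with $P_{ik}P_{jl}/(P_{il}P_{jk})\le\Gamma$ for all indices satisfies
$$\operatorname{osc}(Pv/Py)\le\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\,\operatorname{osc}(v/y).$$
A nonnegative matrix without zero rows replaces the ratios $v_i/y_i$ by convex combinations of them, so it does not enlarge their range.

Split $A$ into $\lfloor p/q\rfloor$ blocks of length $q$ and a remainder. For $v\in B$, the ratios $(Av)_i/(A\mathbf 1)_i$ then lie in a subinterval of $[-1,1]$ of length at most $2\tau^{\lfloor p/q\rfloor}$. Since $\|A\mathbf 1\|=\|A\|$, the set $AB/\|A\|$ lies within $\tau^{\lfloor p/q\rfloor}\le\rho^p/\tau$ of the segment $[-1,1]\,A\mathbf 1/\|A\|$.

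This segment is covered by $\lceil\rho^{-p}\rceil\le2\rho^{-p}=2M^{-p}\rho^{-tp}$ balls of radius $\rho^p$, which proves (P). The same approximation by a line, read in the Euclidean norm, gives $\alpha_2\le\sqrt n\,\|A\|\rho^p/\tau\le n\alpha_1\rho^p/\tau$. Hence $\kappa\le\rho$. ∎
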